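# Multi-Class Weakly Supervised AUC Optimization: A Projective Rigidity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary AUC can be optimized from two contaminated sets without knowing their class proportions, but an optimal score determines the posterior only up to a monotone map. We show that with $K\ge3$ classes, ranking can determine much more. We study the oriented AUC (oAUC): the probability that the score vectors of $K$ instances, one per class, have positive determinant. Contamination by a mixing matrix of positive determinant does not change how oAUC orders models.

Our main result is a sharp rigidity theorem. Suppose that, on some open set where the feature density is bounded below, the posterior is $C^1$, varies in at least two directions, and has locally linearly independent coordinates. Then every measurable model with excess risk $\varepsilon$ is, after one linear map and normalization, within mean squared error $O(\varepsilon)$ of the clean posterior. The constant depends on the distribution. The theorem also yields a stable form of the fundamental theorem of projective geometry, with linear error. For arbitrary linearly independent classes, we prove bounds on relative excess risk and on nonlinear posterior recovery with explicit constants polynomial in $K$. All guarantees are statistical, and no efficient optimizer is claimed.

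**Index Terms:** AUC optimization, weakly supervised learning, multi-class ranking, order types.

## 1 Introduction

The area under the ROC curve (AUC) measures how often a model ranks a positive instance above a negative one. It is well suited to weak supervision. Xie et al. [1] showed that noisy label, positive-unlabeled, multi-instance and semi-supervised AUC optimization all reduce to ranking contaminated sets, whose risk is an increasing affine function of the clean risk. They left the multi-class problem for future work.

Two questions arise with more classes. The first is what to optimize, since the AUC between two contaminated sets mixes the clean AUCs of all class pairs with unknown weights. The second is what the optimized model tells us. Contamination hides the identity of the classes, so a criterion that ignores contamination might be too weak to determine their probabilities.

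We answer the first question by replacing the order of two scores with the orientation of $K$ score vectors. The resulting oriented AUC satisfies the identity of [1], with the determinant of the mixing matrix as its coefficient.

Our main contribution is the answer to the second question. Let $\eta$ be the clean posterior, $R_P$ the clean risk and $\langle v\rangle=v/|v|$. Under the local condition in the abstract (Definition 6), every measurable model $f$ satisfies
$$
\inf_{\det M>0}\ \mathbb E\big|\langle Mf(X)\rangle-\langle\eta(X)\rangle\big|^2\ \le\ C\,\big(R_P(f)-R_P(\eta)\big).
$$
The unknown monotone function of the binary case thus collapses to a single $K\times K$ matrix. Nothing is assumed about $f$, and the conclusion covers the whole feature space. If the posterior also has a bounded density on the simplex, the two sides are equivalent up to constants. In that case, ranking contaminated sets of size $n$ over a finite model class recovers the posterior, up to this matrix and the approximation error, at rate $1/n$.

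Section 2 reviews earlier work and Section 3 fixes notation. Section 4 introduces oAUC, and Section 5 gives the guarantees that need no smoothness. Section 6 proves the rigidity theorem, and Section 7 concludes.

## 2 Related Work

The immunity of binary AUC to mutual contamination was shown by Menon et al. [2], extended to symmetric losses in [3], and developed into a general framework in [1]. Narasimhan and Agarwal [4] convert binary ranking guarantees into probability estimates by fitting a monotone link. Standard multi-class measures average pairwise AUCs [5] or use the volume under an ROC surface [6].

Multi-class contamination is usually handled by estimating the mixing [7], [8]. The closest exception is the determinant-based mutual information of Kong [9], used as a noise-robust loss by Xu et al. [10]. We take from them the idea that a determinant factors out the noise. Their objective is, up to normalization, the absolute value of an expected determinant of scores. We use the expected *sign* of that determinant, which makes the posterior optimal. The optimal value is then an affine function of an expected simplex volume, a quantity studied by Oja [11] and by Koshevoy and Mosler [12].

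In geometry, the orientations of all tuples form an order type. Goaoc et al. [13] proved that two compactly supported planar measures with the same order-type statistics are projectively equivalent, if they charge no line and their supports have nonempty interior. This is an exact statement without a rate. Work of Nešetřil, Valtr, Bárány and Pór shows that a map of the $n\times n$ grid preserving *every* nonzero orientation is projective up to error $O(1/n)$; see [14] and the account in [15]. Goaoc and Padrol [15] force approximate affine rigidity in any dimension through specially constructed configurations, again with no orientation errors. Over finite fields, a fundamental theorem of projective geometry tolerating errors appears in [16].

Our theorem allows arbitrarily placed orientation errors, has the optimal rate, and holds in every dimension at least two. It applies even when the points lie on a surface in a much larger space.

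## 3 Preliminary

Let $P_1,\dots,P_K$, $K\ge2$, be linearly independent class distributions on a Borel set $\mathcal X\subseteq\mathbb R^m$. Put $\mu=\frac1K\sum_iP_i$ and $\eta_i=\frac1K\,dP_i/d\mu$. We fix a version of this balanced posterior $\eta$ with values in the probability simplex. Unless stated otherwise, $X,X_1,\dots,X_K$ are independent with law $\mu$. We write $|v|$ for the Euclidean norm and set $\langle0\rangle=0$.

A model is a measurable map $f:\mathcal X\to\mathbb R^K$. For a tuple $(x_1,\dots,x_K)$, define
$$
\sigma_f=\operatorname{sign}\det\big(f(x_1),\dots,f(x_K)\big),\qquad \Delta=\det\big(\eta(x_1),\dots,\eta(x_K)\big).
$$
The tuple is *misoriented* if $\Delta\ne0$ and $\sigma_f\Delta\le0$. For $1\le p<\infty$, let $L(u,v)=|u|^{p-1}\mathbb I[u\ne0,\ uv\le0]$, and put
$$
\varepsilon_p(f;x)=\mathbb E\,L(\Delta,\sigma_f)\ \text{ on }(x,X_2,\dots,X_K),\qquad \varepsilon_p(f)=\mathbb E\,\varepsilon_p(f;X).
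$$

We use two standard facts.

*Auerbach's lemma* [17], with the Hahn–Banach theorem. The span of $\eta_1,\dots,\eta_K$ has a basis $q=(q_1,\dots,q_K)$ with $\mathbb E|q_i|=1$, together with functions $|\phi_j|\le1$ such that $\mathbb E[\phi_jq_i]=\mathbb I[i=j]$. Write $\eta=Gq$. Then $|G_{ij}|=|\mathbb E[\phi_j\eta_i]|\le1/K$. After one sign change, we may assume $\det G>0$.

*Bonami's inequality* [18]. A polynomial $Z$ of degree at most $k$ in independent random signs satisfies $\|Z\|_r\le(r-1)^{k/2}\|Z\|_2$ for $r\ge2$.

## 4 The Unified View of Oriented AUC

### 4.1 The Unified Formulation

For finite signed measures $\nu=(\nu_1,\dots,\nu_K)$, let $D(f;\nu)=\int\sigma_f\,d\nu_1\cdots d\nu_K$.

**Definition 1.** The oriented AUC of $f$ is $(1+D(f;P))/2$. Its risk is $R_P(f)=(1-D(f;P))/2$.

For $K=2$ and $f=(s,1)$, this is the AUC of $s$ with ties counted as one half. Under weak supervision we observe $K$ sets drawn from $Q_i=\sum_jT_{ij}P_j$, where $T$ is an unknown stochastic matrix.

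**Theorem 2 (unified formulation).** *For every model $f$, with $a=\det T$,*
$$
R_Q(f)=aR_P(f)+\frac{1-a}2,\qquad R_P(f)-R_P(\eta)=\frac{K^K}{2\,K!}\,\mathbb E\big[|\Delta|-\sigma_f\Delta\big].
$$

*Proof.* The map $\nu\mapsto D(f;\nu)$ is multilinear and alternating, so $D(f;TP)=\det T\cdot D(f;P)$. Also $D(f;P)=K^K\mathbb E[\sigma_f\prod_i\eta_i(X_i)]$. Averaging over permutations of the instances gives $D(f;P)=\frac{K^K}{K!}\mathbb E[\sigma_f\Delta]$. Finally, $\sigma_\eta\Delta=|\Delta|$. ∎

**Corollary 3 (consistency).** *The posterior minimizes $R_P$, and the excess risk of $f$ lies between $\frac{K^K}{2K!}\varepsilon_2(f)$ and $\frac{K^K}{K!}\varepsilon_2(f)$. If $a>0$, then $R_Q$ and $R_P$ order all models identically.*

### 4.2 Specialization to Common Cases

| Setting | Observed sets | $a$ |
|---|---|---|
| Two contaminated sets [1] | positive proportions $\theta_A,\theta_B$ | $\theta_A-\theta_B$ |
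| Noisy labels | any $T$ with all $T_{ii}>1/2$ | positive |
| Positive-unlabeled | $P_1,\dots,P_{K-1}$ and $\sum_j\pi_jP_j$ | $\pi_K$ |
| Multi-instance, background class $K$ | $\theta_iP_i+(1-\theta_i)P_K$ for $i<K$, and $P_K$ | $\prod_{i<K}\theta_i$ |
| Uniform complementary labels | $\frac1{K-1}\sum_{j\ne i}P_j$ | $(1-K)^{1-K}$ |

Only the sign of $a$ must be known. If it is negative, we exchange two of the sets.

## 5 Theoretical Analyses

The advantage of the best model over chance can be exponentially small in $K$. We therefore use the relative excess risk
$$
\rho(f)=1-\frac{D(f;P)}{D(\eta;P)}=\frac{\mathbb E[|\Delta|-\sigma_f\Delta]}{\mathbb E|\Delta|}\in[0,2].
$$
The denominator is positive because the classes are linearly independent.

### 5.1 Excess Risk

Let $\hat Q_1,\dots,\hat Q_K$ be the empirical measures of independent samples of size $n$. Let $\hat f$ minimize $R_{\hat Q}$ over a class $\mathcal F$, for which we assume that the suprema below are measurable. Let $N$ bound the number of distinct restrictions of $\sigma_f$, $f\in\mathcal F$, to tuples from any $K(n+1)$ points. For a finite class we can take $N=|\mathcal F|$.

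Let $\kappa$ be the least constant with $\|c\|_1\le\kappa\|\sum_ic_iQ_i\|$ for all $c\in\mathbb R^K$, where $\|\nu\|=|\nu|(\mathcal X)$.

**Theorem 4 (excess risk).** *Suppose $\det T>0$, and let $r=\max\{2,\ln(N/\beta)\}$. With probability at least $1-\beta$,*
$$
\rho(\hat f)\le\inf_{f\in\mathcal F}\rho(f)+19K^2\kappa\sqrt{r/n}.
$$

*Proof.* Put $\nu_i=q_i\mu$ and write $\nu=BQ$. Then $\det B>0$, and each row of $B$ has $\ell_1$ norm at most $\kappa$. With $D^*=D(\eta;\nu)$, we have $1-\rho(f)=D(f;\nu)/D^*$. With $E=\hat Q-Q$, the model $\hat f$ maximizes $D(f;\nu+BE)=\det B\cdot D(f;\hat Q)$.

For $I\subseteq[K]$, the antisymmetrization of $\bigotimes_{i\in I}\nu_i$ has norm
$$
m_I=\frac1{|I|!}\,\mathbb E\big|\det(q_i(X_l))_{i,l\in I}\big|,\qquad m_\emptyset=1,\quad m_{[K]}=D^*.
$$
For $j\notin I$, multiply the determinant for $I\cup\{j\}$ by $\phi_j(X_j)$ and integrate out $X_j$. The result is the determinant for $I$. Hence $m_{I\cup\{j\}}\ge m_I/K$, and $m_I\le K^{K-|I|}D^*$.

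Expand $D(f;\nu+BE)-D(f;\nu)$ multilinearly. Each term has measures $E_l$ in a nonempty set $J$ of $k$ slots, and measures $\nu_i$ in the others. Terms with a repeated $E_l$ vanish. For fixed $J$, the absolute coefficients sum to at most $\kappa^k$.

Fix the instances in the slots outside $J$. Symmetrizing the $k$ independent samples in turn costs a factor $2^k$ in $L^r$. Given the samples, what remains is a maximum of at most $N$ polynomials of degree $k$ in random signs, each of $L^2$ norm at most $n^{-k/2}$. By Bonami's inequality, the supremum over $f$ has $L^r$ norm at most $N^{1/r}(2\sqrt{r/n})^k$.

Since $\sigma_f$ is alternating, we may integrate the other slots against the antisymmetrized measure, whose norm is at most $K^kD^*$. With $\gamma=2K\kappa\sqrt{r/n}$, Minkowski's inequality gives
$$
\Big\|\sup_f\frac{|D(f;\nu+BE)-D(f;\nu)|}{D^*}\Big\|_r\le N^{1/r}\sum_{k=1}^K\binom Kk\gamma^k. \tag{1}
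$$
If $K\gamma>1$, the theorem is trivial. Otherwise the sum is at most $(e-1)K\gamma$. By Markov's inequality, the supremum is at most $e(e-1)K\gamma$ with probability at least $1-\beta$. The excess over the infimum is at most twice this. ∎

The bound depends on conditioning, whereas dividing an additive deviation bound by $a$ would lose an exponential factor. For example, take classes with disjoint supports and $T=(1-\alpha)I+\frac\alpha K\mathbf 1\mathbf 1^\top$. Then $1/a=(1-\alpha)^{1-K}$, while $\kappa\le(1+\alpha)/(1-\alpha)$.

### 5.2 Information Retained by the Model

**Theorem 5 (approximate sufficiency).** *For every model $f$ there is a measurable map $h$ into the simplex with*
$$
\mathbb E\|h(f(X))-\eta(X)\|_1\le8\pi K^5\sqrt{\rho(f)}.
$$

*Proof.* Let $u=\langle q\rangle$ and $\tilde\mu=|q|\mu/\mathbb E|q|$, and note that $\mathbb E|q|\le K$. Until the last paragraph, instances have law $\tilde\mu$. For a unit vector $\theta$,
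$$
\mathbb E|\theta\cdot u|\ge\|\theta\|_\infty/K\ge K^{-3/2}. \tag{2}
$$
Put $u_i=u(X_i)$, $d=\det(u_1,\dots,u_K)$ and $\bar d=\mathbb E|d|$. By homogeneity, $\mathbb E[|d|-\sigma_fd]=\rho\bar d$. Let $X'$ be a conditionally independent copy of $X$ given $f(X)$. Primes refer to this copy.

Fix $X_3,\dots,X_K$ such that $u_3,\dots,u_K$ span a parallelepiped of volume $V>0$. Let $y$ be the projection of $u$ onto the orthogonal plane, oriented so that $d=V\,y_1\wedge y_2$. Put $\ell(v,w)=|v\wedge w|-\sigma_f\,v\wedge w$. We claim that
$$
\mathbb E\,\ell(y_1,y_2)\ge(\mathbb E|y\wedge y'|)^2/(64\pi^2). \tag{3}
$$

If $y\wedge y'\ne0$, cut $[y,y']$ into four equal segments. One of them subtends an arc $\Gamma$ of angle at most $\pi/4$ at the origin. Let $w\le1$ be the smaller norm of its two endpoints. Then $w|\Gamma|\ge|y\wedge y'|/4$. If $y\wedge y'=0$, take $\Gamma=\emptyset$ and $w=0$.

Consider two independent pairs whose arcs overlap. The initial endpoint of the first segment and the final endpoint of the second have wedge product at least $\frac2\pi w_1w_2|\Gamma_1\cap\Gamma_2|$. The other two endpoints have wedge product at most the negative of this number. Whatever $\sigma_f$ is, $\ell$ is therefore at least this number somewhere on $[y_1,y_1']\times[y_2,y_2']$.

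The function $\ell$ is nonnegative and separately convex, so it is bounded there by the sum of its four corner values. All four corners share the same $\sigma_f$ and have the same expected loss. Thus
$$
4\,\mathbb E\,\ell(y_1,y_2)\ge\frac2\pi\int_0^{2\pi}\big(\mathbb E\,w\,\mathbb I[t\in\Gamma]\big)^2dt\ge\frac{(\mathbb E\,w|\Gamma|)^2}{\pi^2},
$$
which proves (3).

Applying (2) twice gives $\bar d\ge K^{-3}\mathbb EV$. Multiply (3) by $V$, average, and use the Cauchy–Schwarz inequality:
$$
\mathbb E|\det(u,u',u_3,\dots,u_K)|\le8\pi K^{3/2}\bar d\sqrt\rho .
$$
Expanding $u\wedge u'$ in the basis $u_i\wedge u_j$ gives
$$
|u\wedge u'|\,|d|\le\sum_{i<j}|\det(u,u',(u_l)_{l\ne i,j})|.
$$
Hence $\mathbb E|u\wedge u'|\le4\pi K^{7/2}\sqrt\rho$.

For probability vectors, $\|\eta-\eta'\|_1\le2\|\eta-c\eta'\|_1$ for every real $c$. Choose $c$ so that $q-cq'\perp q'$. Since $\|Gv\|_1\le\sqrt K|v|$, we get $\|\eta-\eta'\|_1\le2\sqrt K\,|q|\,|u\wedge u'|$. Now draw $X$ from $\mu$, keeping the same conditional law for $X'$. The right side has mean at most $8\pi K^5\sqrt\rho$. Take $h(f(X))=\mathbb E[\eta'\mid f(X)]$ and apply Jensen's inequality. ∎

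The square root is necessary. Take $K=2$ with $\eta_1$ uniform, and let $f$ round it to $k$ equal bins. Then $\rho=k^{-2}$, while every $h$ has error at least $1/(2k)$.

## 6 oAUC for Posterior Recovery

The map $h$ in Theorem 5 is an arbitrary function of $K$ variables. We now show that a local condition lets us replace it by a matrix. Definition 6, Theorem 7 and Proposition 12 apply to any probability measure $\mu$ and any measurable $\eta$ with values in the simplex.

### 6.1 The Rigidity Theorem

**Definition 6.** A *regular patch* is a nonempty open set $U\subseteq\mathbb R^m$, contained in $\mathcal X$, such that:

1. $\mu$ dominates a positive multiple of Lebesgue measure on $U$;
2. $\eta$ is $C^1$ on $U$, and its Jacobian has rank at least two somewhere in $U$;
3. $\eta$ maps no nonempty open subset of $U$ into a proper linear subspace of $\mathbb R^K$.

The second condition forces $K\ge3$, but $K$ may be much larger than $m$. Gaussian classes with a common nonsingular covariance and distinct, non-collinear means have a regular patch.

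**Theorem 7 (projective rigidity).** *Suppose there is a regular patch, and let $1\le p<\infty$. There is a constant $C=C(\mu,\eta,p)$ such that every model $f$ admits a matrix $M$ with $\det M>0$ and*
$$
\big|\langle Mf(x)\rangle-\langle\eta(x)\rangle\big|^p\le C\big(\varepsilon_p(f)+\varepsilon_p(f;x)\big)\qquad\text{for every }x\in\mathcal X .
$$

The proof fixes $K$ instances as a coordinate system. In these coordinates, orientation contains binary ranking problems for the logarithms of coordinate ratios. Three such logarithms sum to zero, which forces their monotone links to be nearly affine. Nearly collinear triples then determine the common slope, and a last step extends the estimate beyond the patch.

Below, $c$ and $C$ are positive constants that may change between lines. They never depend on $f$, $x$ or $\delta$.

### 6.2 Three Lemmas

Let $H_t=\{s\in\mathbb R^3:\sum_is_i=0,\ \max_i|s_i|<t\}$. If $S$ is uniform on the hexagon $H_1$, each coordinate has density $(2-|s|)/3$ on $(-1,1)$. Say that a real random variable $V$ *ranks $S_i$ with error $\delta$* if $\mathbb E\,L(S_i-S_i',V-V')\le\delta^p$, where $(S',V')$ is an independent copy of $(S,V)$.

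The first lemma is a weighted form of the Diaconis–Graham inequality [19].

**Lemma 8.** *If $V$ ranks $S_i$ with error $\delta$, then on an enlarged probability space $V=g(R)$ almost surely, where $g$ is nondecreasing, $R$ has the law of $S_i$, and $\|R-S_i\|_p\le C\delta$.*

*Proof.* Let $\Phi$ be the distribution function of $S_i$, and put $u=\Phi(S_i)$. Breaking ties at random, write $V$ as its quantile function evaluated at a uniform variable $v$.

If $v>u$, an independent copy satisfies $u'>u$ and $v'<v$ with probability at least $v-u$. On this event $V'\le V$ and $S_i'-S_i\ge u'-u$. Since $u'$ is uniform, the conditional loss is at least $(v-u)^p/p$. The case $v<u$ is symmetric. Thus $\mathbb E|v-u|^p\le p\delta^p$, and $R=\Phi^{-1}(v)$ works. ∎

The next lemma is the core of the argument. It is a stability result for Pexider's equation [20] in which the errors lie in the *arguments* of unknown, possibly discontinuous functions. Fix $h=1/30$.

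**Lemma 9.** *Let $S$ be uniform on $H_1$. Suppose $V_1+V_2+V_3=0$ and each $V_i$ ranks $S_i$ with error $\delta\le c$. Then there are $\lambda>0$ and $b_1,b_2,b_3$ such that, for each $i$,*
$$
\mathbb E\Big[\mathbb I[S\in H_h]\,\min\big\{1,|(V_i-b_i)/\lambda-S_i|\big\}^p\Big]\le C\delta^p .
$$

*Proof.* By Lemma 8, $V_i=g_i(R_i)$, and $\zeta=\max_i|R_i-S_i|$ satisfies $\|\zeta\|_p\le C\delta$. Put $\omega(s)=\mathbb E[\zeta^p\mid S=s]^{1/p}$, so that $\|\omega(S)\|_p\le C\delta$. Given $S=s$, the event $\zeta\le\omega(s)$ has positive probability. By monotonicity, for almost every $s$,
$$
\sum_ig_i(s_i-r)\le0\le\sum_ig_i(s_i+r)\qquad\text{whenever }r\ge\omega(s), \tag{4}
$$
provided the arguments lie in $(-1,1)$.

*Normalization.* Let $\gamma=h/4$. For small $\delta$, every point of $H_{0.9}$ is within $\gamma/6$, in the maximum norm, of a point satisfying (4) with $\omega\le\gamma/6$. Consequently, for all $t\in[-0.8,0.8]^3$,
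$$
\textstyle\sum_it_i=\gamma\ \Rightarrow\ \sum_ig_i(t_i)\ge0,\qquad\sum_it_i=-\gamma\ \Rightarrow\ \sum_ig_i(t_i)\le0. \tag{5}
$$
Apply this to $(x,2\gamma,-x-\gamma)$ and $(x+2\gamma,-2\gamma,-x-\gamma)$, with the coordinates in any common order. For $i\ne j$ and $|x|\le1/2$, subtraction gives
$$
g_i(x+2\gamma)-g_i(x)\le g_j(2\gamma)-g_j(-2\gamma)=:\Lambda_j .
$$
In particular $\Lambda_2\le2\Lambda_1$, and each $g_i$ oscillates by at most $C\Lambda_1$ on $[-\frac12,\frac12]$.

If $\Lambda_1=0$, then $V_1$ has an atom of mass at least $1/2$, which is impossible for small $\delta$. So we may rescale the $V_i$ to make $\Lambda_1=1$. Adding constants of sum zero, we also arrange $g_1(0)=g_2(0)=0$. Then (5) gives $g_3(-\gamma)\le0\le g_3(\gamma)$. Hence $|g_i|\le C$ on $[-\frac12,\frac12]$ for all $i$.

*An approximate Lipschitz bound.* Let $I=[-\frac18,\frac18]$. For $x,t\in I$, let $\tau(x,t)$ be the infimum of those $r\in(0,\frac1{16})$ for which
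$$
g_3(-x-t-3r)\le-g_1(x)-g_2(t)\le g_3(-x-t+3r). \tag{6}
$$
Set $\tau=1/16$ if there is none.

For fixed $r$, the two inequalities follow from (4) at $(x+r,t+r,-x-t-2r)$ and $(x-r,t-r,-x-t+2r)$, if $\omega\le r$ at both points. Translations preserve area, so $\{\tau>r\}$ has area at most $C\Pr(\omega(S)>r)$. Therefore $\|\tau\|_{L^p(I^2)}\le C\delta$.

Let $w_1(x)$ be the average of $\tau(x,t)$ over $t\in I$, so that $\|w_1\|_{L^p(I)}\le C\delta$. Take $x<y$ in $I$ and any $r$ with $2(w_1(x)+w_1(y))<r<1/16$. By Markov's inequality, (6) holds at both $(x,t)$ and $(y,t)$ for at least half of all $t\in I$. For those $t$,
$$
g_1(y)-g_1(x)\le g_3(-x-t+3r)-g_3(-y-t-3r).
$$
The right side is nonnegative for all $t$. Its integral over $I$ is at most $C(y-x+6r)$, because $g_3$ is monotone and bounded. Letting $r$ decrease, we obtain, for $i=1$,
$$
|g_i(y)-g_i(x)|\le C\big(|y-x|+w_i(x)+w_i(y)\big)\qquad(x,y\in I). \tag{7}
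$$
If no such $r$ exists, (7) follows from boundedness. By symmetry, it also holds for $i=2,3$ with $\|w_i\|_{L^p(I)}\le C\delta$.

*Moving the errors out of the arguments.* On the event $\mathcal A=\{S\in H_{3h},\ \zeta\le1/40\}$, both $R_i$ and $S_i$ lie in $I$. Both have bounded densities, so (7) gives
$$
\big\|\mathbb I_{\mathcal A}\,(V_i-g_i(S_i))\big\|_p\le C\delta. \tag{8}
$$
Also $\Pr(\zeta>1/40)\le C\delta^p$. Hence $\Sigma(s)=\sum_ig_i(s_i)$ satisfies $\|\Sigma\|_{L^p(H_{3h})}\le C\delta$.

*Smoothing.* Let $\varphi$ be a smooth probability density supported in $(-h,h)$. For $|x|<h$, put
$$
k(x)=-\int(\varphi*\varphi)(t)\,\big[g_2(t)+g_3(-x-t)\big]\,dt .
$$
Then $g_1(x)-k(x)=\int(\varphi*\varphi)(t)\,\Sigma(x,t,-x-t)\,dt$, which has norm at most $C\delta$ in $L^p(-h,h)$. Since $\int\varphi'=0$,
$$
k''(x)=-\iint\varphi'(u)\varphi'(v)\,\Sigma(x+u,v,-x-u-v)\,du\,dv .
$$
Thus $|k''|\le C\delta$. It follows that $g_1$, and likewise each $g_i$, is within $C\delta$ of an affine function $\lambda_ix+b_i$ in $L^p(-h,h)$.

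The bound on $\Sigma$ over $H_h$ gives $|\lambda_i-\lambda_j|\le C\delta$. Averaging $g_1$ over $(h/2,h)$ and $(-h,-h/2)$, and using $\Lambda_1=1$, gives $\frac{3h}2\lambda_1\ge1-C\delta$. Take $\lambda=\lambda_1\ge c$ and use (8). ∎

The last lemma shows that the errors cannot concentrate on nearly degenerate tuples.

**Lemma 10.** *Let $(Y_1,\zeta_1),\dots,(Y_k,\zeta_k)$ be independent pairs. Suppose each $Y_i$ is uniform on a bounded open set, $\zeta_i\ge0$ and $\|\zeta_i\|_p\le\delta$. Let $\Psi$ be $C^1$ on a neighborhood $W$ of a point $y^0$ in the product of these sets. Suppose $\Psi(y^0)=0$ and $\nabla_{y_i}\Psi(y^0)\ne0$ for at least two indices $i$. Then there are $c,C,\tau_0>0$ such that*
$$
\Pr\Big(Y\in W,\ \ \tau\le\Psi(Y)\le2\tau,\ \ \textstyle\sum_i\zeta_i\le\tau/2\Big)\ge c\tau\qquad\text{for }C\delta<\tau\le\tau_0 .
$$
*The same constants work for all functions sufficiently close to $\Psi$ in $C^1(W)$.*

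*Proof.* Shrink $W$ to a box on which the derivatives of $\Psi$ are bounded and two partial derivatives, belonging to different $y_i$, stay away from zero.

Integrating along one of these coordinates shows that the shell $\{Y\in W,\ \tau\le\Psi\le2\tau\}$ has probability at least $2c\tau$ for small $\tau$. Given any one pair $(Y_i,\zeta_i)$, we can still integrate along one of the two coordinates. So the conditional probability of the shell is at most $C'\tau$. Both estimates persist under small $C^1$ perturbations.

By Markov's inequality, the part of the shell where some $\zeta_i>\tau/(2k)$ has probability at most $kC'\tau(2k\delta/\tau)^p$. This is at most $c\tau$ when $\tau>C\delta$. ∎

### 6.3 Proof of Theorem 7

Put $\delta^p=\varepsilon_p(f)$. We may assume $\delta$ is below a small constant, since otherwise $M=I$ works.

Choose $x_0\in U$ and number the variables so that $\partial_1\eta(x_0)$ and $\partial_2\eta(x_0)$ are independent. Their entries sum to zero, so $\eta(x_0),\partial_1\eta(x_0),\partial_2\eta(x_0)$ are independent. Call these three vectors the *frame*.

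The preimage in $U$ of a proper subspace is relatively closed and nowhere dense. Hence every ball in $U$ contains a point whose posterior avoids any given finite family of proper subspaces. We call this *generic choice*.

**Step 1: coordinates.** By generic choice, fix $\xi_1^0,\dots,\xi_K^0\in U$ such that any $K$ vectors taken from the frame and the $\eta(\xi_i^0)$ are independent. Let $\xi$ range over a small closed neighborhood of $\xi^0$.

For each such $\xi$ there is a matrix $A$ such that $z=A\eta$ satisfies $z(x_0)=(1,\dots,1)$, with $z(\xi_i)$ a nonzero multiple of the $i$th basis vector. The matrices $A$, these multiples, and their inverses are uniformly bounded.

Draw $\xi$ uniformly from the neighborhood. Its law is at most $C\mu^{\otimes K}$ and $|\Delta(\xi)|\ge c$, so it is misoriented with probability at most $C\delta^p$. For $J\subseteq[K]$ with $1\le|J|\le3$, replace the points $\xi_j$, $j\in J$, by independent draws from $\mu$. The expected loss of this tuple, averaged over $\xi$, is at most $C\delta^p$. By Markov's inequality, we can fix a correctly oriented $\xi$ for which all these conditional losses are at most $C\delta^p$.

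The vectors $f(\xi_i)$ are then independent. Let $B$ send $f(\xi_i)$ to $z(\xi_i)$ for each $i$, and put $F=Bf$. Correct orientation gives $\det A\cdot\det B>0$. Expanding determinants along the columns of the remaining $\xi_l$, we obtain
$$
\mathbb E\,L\Big(\det(z_j(X_l))_{j,l\in J},\ \det(F_j(X_l))_{j,l\in J}\Big)\le C\delta^p\qquad(1\le|J|\le3). \tag{9}
$$
This holds for any independent $X_l$ whose laws are at most $C\mu$.

**Step 2: the log-ratios are nearly affine.** Fix distinct $i,j,k$. Near $x_0$, put $s=\log(z_i/z_k)$ and $t=\log(z_j/z_k)$. At $x_0$, the Jacobian determinant of $(s,t)$ in the first two variables equals, up to sign, the $\{i,j,k\}$ minor of $(z,\partial_1z,\partial_2z)$. It is nonzero by the choice of $\xi^0$.

By the inverse function theorem, $(s,t)$ and the last $m-2$ coordinates of $x-x_0$ form a chart near $x_0$. Its size and derivative bounds are uniform in $\xi$, provided the neighborhood of $\xi^0$ was chosen small enough.

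For a small constant $\ell$, draw $X$ so that $S=(s,-t,t-s)/\ell$ and the other coordinates are uniform on $H_1\times(-\ell,\ell)^{m-2}$. The density of $X$ is bounded above and below on this neighborhood of $x_0$, and all $z_l(X)$ lie in $[\frac12,2]$.

By (9) with $|J|=1$, the numbers $F_i,F_j,F_k$ are positive except with probability $C\delta^p$. When they are positive, set
$$
V=\big(\log(F_i/F_k),\ \log(F_k/F_j),\ \log(F_j/F_i)\big),
$$
and otherwise set $V=0$. A $2\times2$ minor of positive vectors has the sign of the difference of their log-ratios. For $z$, the two quantities are also comparable in size. So (9) with $|J|=2$ shows that each $V_l$ ranks $S_l$ with error $C\delta$.

Apply Lemma 9, and condition from now on upon $S\in H_h$. After renaming constants, there are $\lambda>0$ and $b,b'$ such that
$$
\hat s=\frac{\log(F_i/F_k)-b}\lambda,\qquad \hat t=\frac{\log(F_j/F_k)-b'}\lambda,\qquad \zeta=\min\{1,|\hat s-s|+|\hat t-t|\}
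$$
satisfy $\|\zeta\|_p\le C\delta$. Here $\zeta=1$ if positivity fails.

**Step 3: the slope is nearly one.** Consider triples $y=((s_l,t_l))_{l=1}^3$ with $s_1<s_2<s_3$ and $t_1>t_2>t_3$. Write $N_\lambda(u,v)=\int_u^ve^{\lambda r}dr$. Direct expansion shows that the determinant of the vectors $(e^{\lambda s_l},e^{\lambda t_l},1)$ has the sign of
$$
\Omega_\lambda(y)=\log\frac{N_\lambda(0,s_3-s_2)\,N_\lambda(0,t_1-t_2)}{N_\lambda(s_1-s_2,0)\,N_\lambda(t_3-t_2,0)} .
$$
For $\lambda>0$, the derivative $\partial_\lambda\log N_\lambda(u,v)$ is the mean of an increasing density on $[u,v]$. It therefore lies in $[\frac{u+v}2,v]$, and so $\partial_\lambda\Omega_\lambda\ge(s_3-s_2)/2$.

Fix such a triple $y^0$ on the curve $e^s+e^t=2$, inside the conditioned hexagon. Then $\Omega_1(y^0)=0$, and $\Omega_1$ has nonzero gradient in the first and third points. Near $y^0$, the function $\Omega_1$ is Lipschitz, $\partial_\lambda\Omega_\lambda\ge c_1>0$, and the $\{i,j,k\}$ minor of $z$ has size at least $c|\Omega_1|$.

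Suppose $\lambda>1$. Apply Lemma 10 to $\Psi=-\Omega_1$ with $\tau=c_2\min\{1,\lambda-1\}$, for a small constant $c_2$. Unless $\tau\le C\delta$, with probability at least $c\tau$ we have both
$$
\Omega_1(y)\le-\tau\qquad\text{and}\qquad\Omega_\lambda(\hat y)\ge\Omega_1(y)-C\tau+c_1(\lambda-1)\ge0 .
$$
With rows ordered as $(i,j,k)$, the minor of $F$ has the sign of $\Omega_\lambda(\hat y)$. So (9) with $|J|=3$ gives $c\tau^p\le C\delta^p$. In either case $\tau\le C\delta$. For $\lambda<1$, argue in the same way with $\Psi=\Omega_1$. Since $\delta$ is small, we conclude that $|\lambda-1|\le C\delta$.

Use this conclusion with $k=K$ and each $i<K$. We obtain constants $b_i$ and a ball $U_0$ around $x_0$, with closure in $U$ and independent of $f$, such that
$$
\min\big\{1,\ |\log(F_i/F_K)-b_i-\log(z_i/z_K)|\big\}
$$
has norm at most $C\delta$ in $L^p(U_0)$. The expression is read as $1$ where positivity fails.

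Put $b_K=0$ and $M=A^{-1}\operatorname{diag}(e^{-b_i})B$. Then $\det M>0$. Since $A$ and $A^{-1}$ are bounded, the error $\zeta(x):=|\langle Mf(x)\rangle-\langle\eta(x)\rangle|$ satisfies
$$
\|\zeta\|_{L^p(U_0)}\le C\delta. \tag{10}
$$

**Step 4: extension to every point.** For $y=(y_2,\dots,y_K)\in U_0^{K-1}$, define
$$
\Psi_w(y)=\det\big(w,\langle\eta(y_2)\rangle,\dots,\langle\eta(y_K)\rangle\big).
$$
We claim that for every orthonormal pair $(w,v)$ there is a $y$ with $\Psi_w(y)=0$ and $\Psi_v(y)<0$, at which $\Psi_w$ has nonzero gradients in $y_2$ and $y_3$.

By generic choice, take $y_4,\dots,y_K$ whose posteriors form an independent family together with $w,v$, and also together with the frame. Let $\Pi:\mathbb R^K\to\mathbb R^3$ be the quotient by the span of these posteriors. Near $x_0$, the vectors $\Pi\eta,\Pi\partial_1\eta,\Pi\partial_2\eta$ span $\mathbb R^3$, so the map $y\mapsto\langle\Pi\eta(y)\rangle$ into the sphere is open.

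Choose $y_2$ near $x_0$ with $\Pi w,\Pi v,\Pi\eta(y_2)$ independent. Choose $y_3$ nearby with $\Pi\eta(y_3)$ a positive multiple of $\Pi\eta(y_2)+\theta\Pi w$, for a small $\theta\ne0$. Then $\Psi_w=0$, and one of the two signs of $\theta$ gives $\Psi_v<0$.

As a function of its second or third column, the determinant defining $\Psi_w$ is a nonzero linear form on the quotient. The form vanishes on $\Pi\eta$ at the corresponding point, so it cannot vanish on both $\Pi\partial_1\eta$ and $\Pi\partial_2\eta$ there. This proves the claim.

The orthonormal pairs form a compact set. Hence Lemma 10 and (10) give constants, independent of $(w,v)$, with the following property. If $Y$ is uniform on $U_0^{K-1}$ and $C\delta<\tau\le\tau_0$, then with probability at least $c\tau$,
$$
\tau\le\Psi_w(Y)\le2\tau,\qquad\Psi_v(Y)\le-c_0,\qquad\textstyle\sum_l\zeta(Y_l)\le\tau/2. \tag{11}
$$

Now fix $x$ and put $w=\langle\eta(x)\rangle$. Write $\langle Mf(x)\rangle=\alpha w+\beta v$ with $(w,v)$ orthonormal and $\beta\ge0$. Let $\tau=\min\{\tau_0/2,\ c_0/5\}\,\zeta(x)$. If $\tau\le C\delta$, the theorem holds at $x$.

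Otherwise, we show that (11) makes $(x,Y)$ misoriented. Its true determinant is at least $c\tau$. If $f(x)=0$, the model determinant vanishes. If not, Hadamard's inequality gives
$$
\det\big(\langle Mf(x)\rangle,\langle Mf(Y_2)\rangle,\dots,\langle Mf(Y_K)\rangle\big)\le\alpha\Psi_w+\beta\Psi_v+\tau/2 .
$$
For $\alpha<-1/2$, the right side is nonpositive by (11). For $\alpha\ge-1/2$, we have $\beta^2=\zeta(x)^2(1+\alpha)/2\ge\zeta(x)^2/4$, so the right side is at most $\frac52\tau-\frac{c_0}2\zeta(x)\le0$.

Since $\det M>0$, the tuple is misoriented. Thus $\varepsilon_p(f;x)\ge c\tau^p\ge c\,\zeta(x)^p$. ∎

### 6.4 Consequences and Sharpness

Define
$$
d_p(f)^p=\inf_{\det M>0}\mathbb E\big|\langle Mf(X)\rangle-\langle\eta(X)\rangle\big|^p .
$$
Let $\operatorname{pr}(v)=v_+/\|v_+\|_1$, taken to be uniform when $v_+=0$.

**Corollary 11 (posterior recovery).** *If there is a regular patch, every model $f$ admits a matrix $M$ with*
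$$
\mathbb E\big|\operatorname{pr}(Mf(X))-\eta(X)\big|^2\le C\big(R_P(f)-R_P(\eta)\big).
$$
*The same bound holds for $d_2(f)^2$.*

*Proof.* Integrate Theorem 7 with $p=2$ and use Corollary 3. Since $\|\langle\eta\rangle\|_1\ge1$, we have $|\operatorname{pr}(v)-\eta|\le C|\langle v\rangle-\langle\eta\rangle|$. ∎

Some linear ambiguity is unavoidable without further information. The observed sets are explained equally well by $(P,T)$ and by $(TP,I)$, whose posteriors are $\eta$ and $\operatorname{pr}(T\eta)$.

The rate is optimal. If $f$ vanishes on a set of mass $t$ and equals $\eta$ elsewhere, then $d_p(f)^p\ge t$ and $\varepsilon_p(f)\le Kt$.

The rank condition cannot be dropped. For Gaussian classes with common covariance and distinct collinear means, $\eta_i\propto c_ie^{m_it}$ for a single linear feature $t$. Generalized Vandermonde determinants have signs determined by the order of the $t$ values. So evaluating $\eta$ at $t+\max\{t,0\}$ gives a model with no misoriented tuples. A matrix recovering $\eta$ on $\{t<0\}$ fixes $K+1$ rays in general position and must be scalar, so it fails on $\{t>0\}$. In this Gaussian family, rigidity therefore holds exactly when the means are not collinear.

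For a converse valid for every model, we use the condition
$$
\Pr\big(|\Delta(x,X_2,\dots,X_K)|\le t\big)\le C_0t\qquad\text{for all }x\text{ and }t>0. \tag{12}
$$

**Proposition 12.** *Under (12), $\varepsilon_p(f)\le C\,d_p(f)^p$ for every $f$. Condition (12) holds if $\eta(X)$ has a bounded density on the simplex.*

*Proof.* Fix $M$ with $\det M>0$, and define $\zeta$ as in (10). By Hadamard's inequality, a misoriented tuple has $|\Delta|\le K\max_i\zeta(X_i)$. A union bound and (12) give $\varepsilon_p(f)\le C_0K^{p+1}\mathbb E\zeta^p$.

For the second claim, let $y_i$ consist of the first $K-1$ coordinates of the $i$th posterior. Then $|\Delta|=|\det(y_2-y_1,\dots,y_K-y_1)|$. Uniformly in $y_1$, the law of this matrix is at most a constant times the standard Gaussian law. The absolute Gaussian determinant is a product of independent chi variables $\chi_1\cdots\chi_{K-1}$. Here $\chi_1$ has bounded density and $\mathbb E\chi_j^{-1}<\infty$ for $j\ge2$, which gives (12). ∎

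We can now state the guarantee for learning from contaminated sets. Its proof uses the variance argument of Clémençon, Lugosi and Vayatis [21].

**Corollary 13 (fast recovery).** *Suppose there is a regular patch, (12) holds, $\det T>0$, and $\mathcal F$ is finite. With probability at least $1-\beta$,*
$$
d_2(\hat f)^2\le C\Big(\min_{f\in\mathcal F}d_2(f)^2+\frac{\ln(8|\mathcal F|/\beta)}n\Big),
$$
*where $C$ depends only on $P$ and $T$.*

*Proof.* Put $r=\ln(8|\mathcal F|/\beta)$. We may assume $r\le n$. Apply the expansion in the proof of Theorem 4 to $\sigma_\eta-\sigma_f$. The estimates leading to (1) bound the terms of order at least two by $Cr/n$, uniformly in $f$, with probability at least $1-\beta/2$.

Each first-order term is a centered sample mean of a function bounded by $C\varepsilon_1(f;x)$, because $|\nu_i|\le C\mu$. By (12), $\varepsilon_1(f;x)\le C_0t+\varepsilon_2(f;x)/t$ for every $t>0$. Hence $\varepsilon_1(f;x)^2\le4C_0\varepsilon_2(f;x)$, and the function has variance at most $C\rho(f)$ under each $Q_l\le K\mu$.

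Bernstein's inequality and a union bound now show that, with probability at least $1-\beta$, the empirical counterpart of $\rho(f)$ differs from it by at most $\rho(f)/2+Cr/n$ for all $f$. So $\rho(\hat f)\le3\min_f\rho(f)+Cr/n$. Finally, $\rho$ and $d_2^2$ are equivalent up to constants by Corollaries 3 and 11 and Proposition 12. ∎

The case $p=1$ gives a purely geometric statement.

**Corollary 14 (stability of orientation-preserving maps).** *Let $m\ge2$. Suppose a measurable map $\varphi:[0,1]^m\to\mathbb R^m$ preserves the orientation of $m+1$ independent uniform points with probability at least $1-\varepsilon$. Then some projective transformation $g$ satisfies*
$$
\int_{[0,1]^m}\min\{1,|g(\varphi(x))-x|\}\,dx\le C_m\varepsilon,
$$
*where a point at infinity counts as distance one. If instead $\varphi$ is defined on $\{0,\frac1n,\dots,1\}^m$ and preserves every nonzero orientation, then some $g$ makes the integrand at most $C_m/n$ at every grid point.*

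*Proof.* Let $\mu$ be uniform, and let $\eta(x)=(x/m,\ 1-\sum_ix_i/m)$. Define $f(x)$ by the same formula with $\varphi(x)$ in place of $x$. The open cube is a regular patch. Apply Theorem 7 with $p=1$, and let $g$ be the projective transformation induced by $M$. The integrand is at most $C|\langle Mf(x)\rangle-\langle\eta(x)\rangle|$, which proves the first claim.

For the grid, extend $\varphi$ by rounding to a nearest grid point. A tuple can then be misoriented only if $|\Delta|\le C/n$. By (12), $\varepsilon_1(f;x)\le C/n$ for every $x$, and the pointwise bound of Theorem 7 applies. ∎

For $m=2$, the second claim recovers the grid theorem discussed in Section 2.

## 7 Conclusion and Future Work

We have studied multi-class AUC optimization from contaminated sets through the orientation of score vectors. There are two main findings:

1. Given a regular patch, excess oAUC risk controls the squared error of the clean posterior after one linear map, at the optimal rate and for arbitrary measurable models.
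2. For any linearly independent classes and $\det T>0$, relative excess risk can be controlled at a sample size polynomial in $K$, the conditioning and the model complexity. Small relative excess risk makes the model approximately sufficient.

Three questions remain. The constant in Theorem 7 comes partly from compactness, and we do not control its growth with $K$. The empirical risk is nonconvex and has $n^K$ terms, so efficient optimization is open. Finally, determining $M$ needs additional information, such as clean labels, and we have not studied how much.
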